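# Mean-Response Deployment Is Minimax Optimal for Convex Closed-Loop Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent finite-sample certificates for control under unknown Gaussian disturbances rely on quadratic losses and affine controllers. With input constraints or steep state penalties, the loss is only convex and the optimal controller is nonlinear. We determine how many disturbance trajectories this general problem requires.

Suppose each of the $d$ disturbance coordinates is a Gaussian regression, with unknown coefficients and variance, on at most $k$ known affine features of the past. The case $k=d$ covers every nondegenerate Gaussian law. We show that
$$n=O\!\left(\frac{k+\log(d/(\epsilon\delta))}{\epsilon}\right)$$
trajectories suffice, for every nonnegative jointly convex loss, to match the best causal controller that knows the law and faces fluctuations $1+\epsilon$ times larger. The comparison holds in expectation, up to a factor $1+\delta$ and an event of probability $\delta$. No Lipschitz constant, noise bound, stability margin or controller complexity enters. We prove a matching lower bound for small $\epsilon$ and $\delta\le\epsilon^4$. We also show that least-squares certainty equivalence can need order $kd/\log d$ trajectories. Our controller causally writes the disturbance as an exact average of virtual disturbances, and averages the responses of controllers designed for them.

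## 1 Introduction

A control designer often has a good model of the plant but only a few recordings of the disturbance. For an unconstrained quadratic cost and Gaussian disturbances, the optimal controller is affine, so learning it is a finite-dimensional problem. Constraints change this. The optimal controller becomes a nonlinear function of the whole past, and there is no small class over which to prove a generalization bound. One could learn the disturbance law instead. However, learning a $d$-dimensional Gaussian in total variation takes order $d^2$ trajectories (Devroye et al., 2020).

Herceg (2026) certifies the quadratic problem using two devices. The empirical covariance is inflated, and the mean of a distribution over closed-loop responses is deployed. His data-driven certificate assumes zero-mean disturbances and a known bound on their covariance. The extension to constrained control is left open.

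We show that inflation and mean-response deployment lead to an optimal learning method for all convex losses. The new ingredient is that each controller being averaged receives its own *virtual disturbance*. These signals are computed online from the real disturbance and the data. Each follows, almost exactly, the law that its controller was designed for, even when the data are too few to learn the true law. Their average is the real disturbance. Convexity then transfers the simulated performance of the controllers to the plant.

**Related work.** PAC-Bayesian control bounds (Majumdar et al., 2021; Herceg, 2026) charge for the information in the selected controller. In multistage stochastic programming, the bounds for scenario trees grow exponentially with the horizon (Shapiro and Nemirovski, 2005), as do those for nonparametric estimation in adapted Wasserstein distance (Backhoff et al., 2022). Park and Hanasusanto (2024) obtain polynomial dependence on the horizon for nonparametric Markov disturbances. These results allow non-Gaussian laws but depend on regularity constants of the loss. The adapted Wasserstein distance between Gaussian processes is explicit (Gunasingam and Wong, 2025), but using it to bound costs also requires such constants.

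Our construction borrows several ideas. Splitting a Gaussian statistic by adding and subtracting noise is known as cloning or data fission (Brennan et al., 2018; Leiner et al., 2025). Our design models are variants of the unbiased Gaussian density estimates of Ghurye and Olkin (1969). Optimizing against an unbiased model is optimistic in expectation, as used by Mak et al. (1999). Averaging over resampled fits is bagging (Breiman, 1996), and averaging inputs along a convex decomposition appears in vertex control (Gutman and Cwikel, 1986). Sample amplification (Axelrod et al., 2022) also simulates a Gaussian law without learning it, but involves neither causality nor an averaging constraint.

**Contributions.** (i) We construct causal virtual disturbances that have nearly prescribed conditional laws and average exactly to the true disturbance. (ii) We deduce the sample bound above for all convex losses, using polynomially many calls to a planner for known laws (Theorem 5). (iii) We obtain a computable certificate for arbitrary nonlinear controllers, and a fast excess-risk rate without smoothness or strong convexity. (iv) We prove that the sample bound is minimax optimal (Theorem 8), and that certainty equivalence can miss it by a factor of nearly $d$ (Theorem 9).

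## 2 Setup and Convex Closed-Loop Losses

This section defines the losses, the disturbance model and the benchmark. We write $|\cdot|$ for the Euclidean norm and $\chi_r$ for the norm of a standard Gaussian vector in $\mathbb R^r$. The letters $c,C$ denote positive universal constants that may change between occurrences.

### 2.1 Losses and causal controllers

The disturbance $w=(w_1,\dots,w_d)$ is revealed one scalar at a time. A *causal controller* $K$ chooses
$$u_t=K_t(w_1,\dots,w_t),\qquad t=0,\dots,d,$$
where each $K_t$ is measurable and each $u_t$ is a finite-dimensional, possibly empty, vector. A *loss* is a lower semicontinuous function $\ell(u,w)\in[0,\infty]$ that is jointly convex in $(u,w)$. For a disturbance law $\mathcal D$, set
$$L(K;\mathcal D):=\mathbb E_{w\sim\mathcal D}\,\ell(K(w),w),\qquad L^\star(\mathcal D):=\inf_{K\text{ causal}}L(K;\mathcal D).$$

**Linear dynamical systems.** Consider a known system $\bar x_{s+1}=A_s\bar x_s+B_s\bar u_s+\bar w_s$, and stack the initial state and the disturbances into $w$. State feedback reveals the past disturbances, and the state trajectory is linear in $(u,w)$. Thus every nonnegative closed convex state-input cost is a loss. Hard input constraints are encoded by the value $+\infty$, and state penalties may be arbitrarily steep.

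### 2.2 Disturbance model

**Assumption 1 (Gaussian regression on the past).** There are known affine maps $f_t(w)\in\mathbb R^{k_t}$, with $1\le k_t\le k$, that depend only on $w_1,\dots,w_{t-1}$ and have linearly independent components. Under $\mathcal D$,
$$w_t=\theta_t^\top f_t(w)+\sigma_tz_t,\qquad t=1,\dots,d,$$
where the $z_t$ are independent standard Gaussians. The parameters $\theta_t\in\mathbb R^{k_t}$ and $\sigma_t>0$ are unknown and unrestricted.

The *lag model* $\mathcal G_{d,k}$ uses $f_t=(1,w_{t-1},\dots,w_{t-k+1})$, omitting nonpositive indices. It includes time-varying and unstable autoregressions, and $\mathcal G_{d,d}$ consists of all nondegenerate Gaussian laws. Other features describe, for example, local dependence in a network.

The learner receives a sample $S$ of $n$ independent trajectories from $\mathcal D$. It is then deployed on a fresh trajectory $w\sim\mathcal D$.

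**The inflated benchmark.** Losses can be rescaled, so we measure accuracy on the disturbance. Let $\mu$ be the mean of $\mathcal D$, and let $\mathcal D_\epsilon$ be the law of $\mu+(1+\epsilon)(w-\mu)$. Equivalently, every $\sigma_t$ is replaced by $(1+\epsilon)\sigma_t$. We compete with $L^\star(\mathcal D_\epsilon)$. For the unconstrained zero-mean quadratic problem, this is $(1+\epsilon)^2L^\star(\mathcal D)$.

## 3 Virtual disturbances

The idea is simplest when only the mean is unknown. Take independent sample means $\hat\mu^+$ and $\hat\mu^-$, and set
$$y^+=\hat\mu^++(w-\hat\mu^-),\qquad y^-=\hat\mu^-+(w-\hat\mu^+).$$
The law of $w-\hat\mu^-$ does not involve $\mu$. Hence the law of $y^+$ given $\hat\mu^+$ is known exactly, and a controller can be designed for it. The same holds for $y^-$. Moreover, $(y^++y^-)/2=w$. We now obtain these properties when correlations and variances are also unknown.

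Fix $\epsilon,\delta\in(0,1/2]$ and assume, for a sufficiently large universal constant $C_0$, that
$$n\ge C_0\,\frac{k+\log(d/(\epsilon\delta))}{\epsilon}.\tag{1}$$
Define
$$m=\lfloor n/2\rfloor,\quad \nu=\lfloor m/4\rfloor,\quad \gamma=\frac{\delta}{2d},\quad N=2\left\lceil\frac{144\,d^3}{\delta^3\epsilon^2}\right\rceil,\quad \kappa=\mathbb E[\chi_{\nu+1}]\,\mathbb E[\chi_\nu^{-1}].$$
Jensen's inequality gives $\kappa\ge1$. Let $\mathsf S_\nu$ be the law of the first coordinate of a uniform unit vector in $\mathbb R^{\nu+1}$.

### 3.1 Offline design models

**Pilot half.** From the first $m$ trajectories $w^{(1)},\dots,w^{(m)}$, form
$$\Gamma_t=\frac16\sum_{i=1}^m f_t(w^{(i)})f_t(w^{(i)})^\top .$$
This matrix is almost surely invertible, since $f_t(w)$ lies in any fixed proper subspace with probability zero. For $y\in\mathbb R^d$, define
$$h_t(y)=f_t(y)^\top\Gamma_t^{-1}f_t(y),\qquad g_t(y)=\sqrt{1+2\epsilon-\min\{h_t(y),\epsilon\}}.$$
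Both depend only on $y_1,\dots,y_{t-1}$. Let $\mathcal W=\{y:\max_th_t(y)\le\epsilon/4\}$.

**Standardized statistics.** Use the next $m$ trajectories to regress coordinate $t$ on its features. Let $X_t\in\mathbb R^{m\times k_t}$ be the feature matrix and $\hat\theta_t$ the least-squares estimate. Express the residual in an orthonormal basis of $\operatorname{range}(X_t)^\perp$, chosen as a function of $X_t$. From its $m-k_t$ coordinates, take disjoint blocks $r',r'',r'''$ of sizes $k_t$, $3$ and $k_t+2\nu+1$. There is room for these by (1).

Set $\tau_t=\epsilon|r''|$ and $\rho_t=|r'''|$. If
$$X_t^\top X_t\succeq2\Gamma_t,\tag{2}$$
set
$$\bar\theta_t=\hat\theta_t+\big[(2\Gamma_t)^{-1}-(X_t^\top X_t)^{-1}\big]^{1/2}r'.$$
Otherwise set $\bar\theta_t=\hat\theta_t$.

**Random splitting.** Independently for each $t$ and each *member* $j=1,\dots,N$, draw a uniform unit vector in $\mathbb R^{k_t}\times\mathbb R^{\nu+1}\times\mathbb R^\nu$. Multiply it by $\rho_t$ to obtain $(\zeta_t,r_t^+,r_t^-)$, and set
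$$\theta_t^\pm=\bar\theta_t\pm(2\Gamma_t)^{-1/2}\zeta_t,\qquad s_t^\pm=|r_t^\pm|.$$
We suppress the index $j$ on these variables. The *design* of member $j$ is $\alpha^j=(\theta_t^+,s_t^+,\tau_t)_{t\le d}$. The variables with a minus sign are reserved for deployment.

A design $\alpha$ defines a known law $\mathcal Q_\alpha$ through the recursion
$$y_t=(\theta_t^+)^\top f_t(y)+g_t(y)\,s_t^+\xi_t+\tau_tV_t,\tag{3}$$
where the variables $\xi_t\sim\mathsf S_\nu$ and $V_t\sim\operatorname{Unif}[-1,1]$ are all independent.

### 3.2 Online recursion

When $w_t$ arrives, we extend each virtual disturbance $y^j$ as follows.

1. Each member computes a residual and normalizes it:
$$e_t^j=w_t-(\theta_t^-)^\top f_t(w),\qquad q_t^j=\frac{e_t^j}{\sqrt{(e_t^j)^2+(1+h_t(w))(s_t^-)^2}}.$$

2. Using its own fresh randomness, each member draws a sign $\varsigma_t^j\in\{-1,1\}$ with mean
$$\lambda_t^j=\min\left\{1,\ \frac1{\kappa\,g_t(y^j)}\sqrt{\frac{1+h_t(w)}{1-(q_t^j)^2}}\right\}.$$
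It then forms the provisional value
$$v_t^j=(\theta_t^+)^\top f_t(y^j)+g_t(y^j)\,s_t^+\varsigma_t^jq_t^j.$$

3. Let $\beta_t$ be $\big(w_t-\frac1N\sum_jv_t^j\big)/\tau_t$, clipped to $[-\gamma,\gamma]$. Draw one fresh $U_t\sim\operatorname{Unif}[-1,1]$, shared by all members, and set
$$V_t^j=\beta_t+(-1)^j(1-\gamma)U_t,\qquad y_t^j=v_t^j+\tau_tV_t^j.$$

Thus $y^j$ follows (3) with noise $(\varsigma_t^jq_t^j,V_t^j)$. The sign flips adjust the ensemble mean without changing any member's noise law. The last step removes the remaining Monte Carlo error.

Define the observable event
$$\mathcal E=\Big\{\text{(2) holds for all }t,\quad y^j\in\mathcal W\text{ for all }j,\quad \tfrac1N\textstyle\sum_jy^j=w\Big\}.$$

### 3.3 Conditional laws and exact averaging

We use two conventions in the proofs. First, we condition on the pilot half unless stated otherwise. Second, whenever (2) fails, we replace $\bar\theta_t$ by an independent draw from $\mathcal N(\theta_t,\sigma_t^2(2\Gamma_t)^{-1})$. This replacement changes neither $\mathcal E$ nor anything computed on $\mathcal E$.

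Given the earlier coordinates of the training trajectories, $\hat\theta_t$ has law $\mathcal N(\theta_t,\sigma_t^2(X_t^\top X_t)^{-1})$. It is independent of the residual coordinates, which are i.i.d. $\mathcal N(0,\sigma_t^2)$. Therefore
$$\bar\theta_t\sim\mathcal N(\theta_t,\sigma_t^2(2\Gamma_t)^{-1}),\qquad \tau_t\sim\epsilon\sigma_t\chi_3,\qquad \rho_t\sim\sigma_t\chi_{k_t+2\nu+1},$$
and these three variables are independent. Their conditional law does not depend on the earlier coordinates, so the triples are also independent over $t$.

For a fixed member, $(\zeta_t,r_t^+,r_t^-)$ is consequently $\mathcal N(0,\sigma_t^2I)$ and independent of $(\bar\theta_t,\tau_t)$. Let $z_t$ denote the innovation of the deployment trajectory. Then the six variables
$$\theta_t^+,\theta_t^-\sim\mathcal N(\theta_t,\sigma_t^2\Gamma_t^{-1}),\qquad s_t^+\sim\sigma_t\chi_{\nu+1},\qquad s_t^-\sim\sigma_t\chi_\nu,\qquad\tau_t,\qquad z_t\tag{4}$$
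are mutually independent.

Let $\Omega_t$ collect $\bar\theta_t,\tau_t,\rho_t,z_t,U_t$, together with the unit vectors and sign randomness of all members at time $t$. The blocks $\Omega_t$ are independent over $t$. The first $t$ coordinates of $w$ and of every $y^j$ are functions of $\Omega_1,\dots,\Omega_t$.

**Lemma 2 (Unbiased design models).** For each $j$, the probability measures $\mathbb E[\mathcal Q_{\alpha^j}]$ and $\mathcal D_\epsilon$ agree on subsets of $\mathcal W$.

*Proof.* Run (3) with the random design $\alpha^j$. The variables $\theta_t^+,s_t^+,\tau_t,\xi_t,V_t$ are independent of each other and of $y_1,\dots,y_{t-1}$. The polar decomposition of a Gaussian vector gives $s_t^+\xi_t\sim\mathcal N(0,\sigma_t^2)$. It also gives $\tau_tV_t\sim\mathcal N(0,\epsilon^2\sigma_t^2)$, because a coordinate of a uniform unit vector in $\mathbb R^3$ is uniform on $[-1,1]$.

Hence, given a past with $h_t(y)\le\epsilon/4$, the variable $y_t$ is Gaussian with mean $\theta_t^\top f_t(y)$ and variance
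$$\sigma_t^2\big(h_t(y)+g_t(y)^2+\epsilon^2\big)=(1+\epsilon)^2\sigma_t^2.$$
The two laws therefore have the same transition kernels along every path in $\mathcal W$. ∎

**Lemma 3 (Each member sees its design law).** For each $j$ and each measurable $\varphi\ge0$,
$$\mathbb E\big[\varphi(\alpha^j,y^j)\mid\alpha^j\big]\le(1+\delta)\int\varphi(\alpha^j,y)\,\mathcal Q_{\alpha^j}(dy).$$

*Proof.* Condition on $\alpha^j$ and $\Omega_1,\dots,\Omega_{t-1}$. By (4) and the independence of the blocks, $e_t^j\sim\mathcal N(0,\sigma_t^2(1+h_t(w)))$, independently of $s_t^-\sim\sigma_t\chi_\nu$. Thus $q_t^j\sim\mathsf S_\nu$. This law is symmetric, and $\lambda_t^j$ depends on $q_t^j$ only through its absolute value. Hence $\varsigma_t^jq_t^j\sim\mathsf S_\nu$ as well.

Now condition also on all of $\Omega_t$ except $U_t$. Then $V_t^j$ is uniform on a subinterval of $[-1,1]$ of length $2(1-\gamma)$. So, given $\alpha^j$ and the earlier blocks, the law of $(\varsigma_t^jq_t^j,V_t^j)$ is at most $(1-\gamma)^{-1}$ times $\mathsf S_\nu\otimes\operatorname{Unif}[-1,1]$.

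Iterating over $t$, the law of the whole noise sequence given $\alpha^j$ is at most $(1-\gamma)^{-d}$ times the noise law in (3). Finally, $(1-\gamma)^{-d}\le(1-\delta/2)^{-1}\le1+\delta$. ∎

**Proposition 4 (Exact averaging).** Under Assumption 1 and (1), the unconditional probability of $\mathcal E$ is at least $1-\delta$.

*Proof.* *Step 1: Gram matrices.* Let $G_t=\mathbb E[f_t(w)f_t(w)^\top]$. Every unit projection of $G_t^{-1/2}f_t(w)$ is Gaussian with second moment one, so its sub-Gaussian norm is at most $C$.

For $m\ge Ck$ independent vectors of dimension at most $k$, with identity second moment and bounded sub-Gaussian norm, the sum of outer products lies between $\frac m2I$ and $\frac{3m}2I$ with probability at least $1-2e^{-cm}$ (Vershynin, 2012, Theorem 5.39). Apply this to both halves and every $t$. Outside an event of probability $4de^{-cm}$,
$$\frac m{12}G_t\preceq\Gamma_t\preceq\frac m4G_t,\qquad X_t^\top X_t\succeq\frac m2G_t .$$
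These inequalities imply (2). From now on we condition only on the pilot half, and assume that it satisfies the bounds on $\Gamma_t$.

*Step 2: the sign means are not clipped.* Under either $\mathcal D$ or $\mathcal D_\epsilon$, the quantity $|G_t^{-1/2}f_t|$ is a $2$-Lipschitz function of the innovations, with mean at most $2\sqrt k$. If $h_t>\epsilon/4$, this quantity exceeds $\sqrt{m\epsilon/48}$. Gaussian concentration and (1) give
$$\max\{\mathcal D(\mathcal W^c),\mathcal D_\epsilon(\mathcal W^c)\}\le de^{-cm\epsilon}.$$
By Lemmas 2 and 3, $\mathbb P(y^j\notin\mathcal W)\le2\mathcal D_\epsilon(\mathcal W^c)$. Since $q_t^j\sim\mathsf S_\nu$, the spherical cap bound gives $\mathbb P((q_t^j)^2>\epsilon/4)\le2e^{-\nu\epsilon/8}$.

Let $\mathcal A$ be the event that $w,y^1,\dots,y^N\in\mathcal W$ and that $(q_t^j)^2\le\epsilon/4$ for all $t,j$. Then $\mathbb P(\mathcal A^c)\le5Nde^{-cm\epsilon}$. On $\mathcal A$,
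$$\big(1-(q_t^j)^2\big)g_t(y^j)^2\ge(1-\epsilon/4)(1+\epsilon)\ge1+h_t(w).$$
As $\kappa\ge1$, the second term attains the minimum defining $\lambda_t^j$. Substituting the definition of $q_t^j$ gives
$$g_t(y^j)\,s_t^+\lambda_t^jq_t^j=\frac{s_t^+}{\kappa s_t^-}\,e_t^j\qquad\text{on }\mathcal A.\tag{5}$$

*Step 3: the Monte Carlo error.* Put $\bar e_t=w_t-\bar\theta_t^\top f_t(w)$. When $h_t(w)\le1$ and $h_t(y^j)\le1$, define
$$Z_t^j=(\theta_t^+-\bar\theta_t)^\top f_t(y^j)+g_t(y^j)s_t^+(\varsigma_t^j-\lambda_t^j)q_t^j+\frac{s_t^+}{\kappa s_t^-}e_t^j-\bar e_t .$$
Otherwise set $Z_t^j=0$. By (5),
$$v_t^j-w_t=\bar\theta_t^\top\big(f_t(y^j)-f_t(w)\big)+Z_t^j\qquad\text{on }\mathcal A.\tag{6}$$

Given the earlier blocks and $(\bar\theta_t,\rho_t,z_t)$, the variables $Z_t^1,\dots,Z_t^N$ are independent. They are also centered. The first term is odd in $\zeta_t$, and the second is centered by the choice of the sign. For the last two terms, write
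$$e_t^j=\bar e_t+\zeta_t^\top(2\Gamma_t)^{-1/2}f_t(w).$$
The ratio $s_t^+/s_t^-$ is unchanged by $\zeta_t\mapsto-\zeta_t$. It does not depend on the radius $\rho_t$, so its conditional mean is $\kappa$. The third term therefore has conditional mean $\bar e_t$.

Given only the earlier blocks, (4) bounds the second moments of the four terms by $\sigma_t^2/2$, $2\sigma_t^2$, $4\sigma_t^2$ and $3\sigma_t^2/2$. Here we used $g_t^2\le2$, $\mathbb E(s_t^+q_t^j)^2=\sigma_t^2$ and $\mathbb E(s_t^+/s_t^-)^2=(\nu+1)/(\nu-2)\le2$. Hence $\mathbb E(Z_t^j)^2\le36\sigma_t^2$, and the average $\bar Z_t=\frac1N\sum_jZ_t^j$ satisfies $\mathbb E\bar Z_t^2\le36\sigma_t^2/N$.

The variable $\tau_t$ is independent of $\bar Z_t$, and $\mathbb E\tau_t^{-2}=(\epsilon\sigma_t)^{-2}$. Markov's inequality gives
$$\mathbb P\big(|\bar Z_t|>\gamma\tau_t\text{ for some }t\big)\le\frac{36\,d}{N\gamma^2\epsilon^2}\le\frac\delta2.$$

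*Step 4: induction.* Suppose that $\mathcal A$ holds and that $|\bar Z_t|\le\gamma\tau_t$ for every $t$. If the virtual disturbances average to $w$ before time $t$, then $\frac1N\sum_jf_t(y^j)=f_t(w)$, because $f_t$ is affine. Averaging (6) gives $\frac1N\sum_jv_t^j-w_t=\bar Z_t$, so $\beta_t$ is not clipped. The terms containing $U_t$ cancel because $N$ is even. Thus $\frac1N\sum_jy_t^j=w_t$.

Altogether, $\mathbb P(\mathcal E^c)\le4de^{-cm}+5Nde^{-cm\epsilon}+\delta/2$. Since $\log N\le C\log(d/(\epsilon\delta))$, this is at most $\delta$ under (1). ∎

## 4 Mean-response deployment and data-driven bounds

A *planner* assigns a causal controller $K_\alpha$ to each design $\alpha$ and pilot half, jointly measurably. Its design risk is
$$\widehat L(\alpha)=\int_{\mathcal W}\ell(K_\alpha(y),y)\,\mathcal Q_\alpha(dy).$$
The planner is *$\eta$-optimal* if no causal controller lowers this integral by more than $\eta$. This is a finite-horizon control problem with a known law and nonnegative cost. Universally measurable $\eta$-optimal policies exist for such problems for every $\eta>0$ (Bertsekas and Shreve, 1978, Chapter 8). Treating the design and pilot half as the initial state yields a planner.

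We deploy the mean response
$$\hat u=\frac1N\sum_{j=1}^NK_{\alpha^j}(y^j).\tag{7}$$
Each $y^j$ is computed causally from $w$. All internal randomness can be drawn offline, after which (7) is a deterministic causal controller $\widehat K$. Probabilities and expectations below cover $S$, this randomness and $w$.

**Theorem 5 (Learning convex closed-loop control).** Under Assumption 1 and (1), we have $\mathbb P(\mathcal E)\ge1-\delta$. For every loss and every $\eta$-optimal planner,
$$\mathbb E\big[\ell(\hat u,w)\,\mathbf 1_{\mathcal E}\big]\le(1+\delta)\big(L^\star(\mathcal D_\epsilon)+\eta\big).\tag{8}$$

*Proof.* The first claim is Proposition 4. On $\mathcal E$, the pair $(\hat u,w)$ is the average of the pairs $(K_{\alpha^j}(y^j),y^j)$, and every $y^j$ lies in $\mathcal W$. Convexity and nonnegativity give
$$\ell(\hat u,w)\mathbf 1_{\mathcal E}\le\frac1N\sum_{j=1}^N\ell\big(K_{\alpha^j}(y^j),y^j\big)\,\mathbf 1\{y^j\in\mathcal W\}.\tag{9}$$
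Condition on the pilot half. By Lemma 3, the right side has expectation at most $(1+\delta)\mathbb E\widehat L(\alpha^1)$. For any fixed causal $K$, the optimality of the planner and Lemma 2 give
$$\mathbb E\widehat L(\alpha^1)\le\int_{\mathcal W}\ell(K(y),y)\,\mathbb E[\mathcal Q_{\alpha^1}](dy)+\eta\le L(K;\mathcal D_\epsilon)+\eta.$$
Take the infimum over $K$, and average over the pilot half. ∎

The planner may overfit its design model as much as it likes, since its controller is only ever exposed to that model. This is why no complexity term appears. For disturbances with bounded memory, the number of trajectories grows only logarithmically with the horizon. For an arbitrary Gaussian law it is linear in $d$, although the law has order $d^2$ parameters.

The same argument certifies planners that are not optimal.

**Corollary 6 (Data-driven certificate).** Under Assumption 1 and (1), take any loss and any planner. Let $b(\alpha)$ be a measurable threshold such that
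$$\mathcal Q_\alpha\{y\in\mathcal W:\ell(K_\alpha(y),y)>b(\alpha)\}\le\delta/N.$$
Then, with probability at least $1-3\delta$,
$$\ell(\hat u,w)\le\frac1N\sum_{j=1}^Nb(\alpha^j).$$

*Proof.* By Lemma 3 and a union bound, the probability that some $y^j$ lies in $\mathcal W$ and exceeds its threshold is at most $(1+\delta)\delta$. Combine this with (9) and Proposition 4. ∎

The thresholds involve only known laws. If $\ell$ is infinite outside convex state-input constraints, finite thresholds certify that all constraints hold. For fixed $\epsilon$, the sample size is logarithmic in $1/\delta$. The distribution-free scenario approach needs at least order $1/\delta$ samples (Campi and Garatti, 2018).

With bounded inputs, the exceptional event can be removed.

**Corollary 7 (Fast excess-risk rate).** In Theorem 5, suppose the loss confines each $u_t$ to a compact convex set, and the planner's controllers always take values in these sets. Let $M^2=\mathbb E_{\mathcal D}\sup_u\ell(u,w)^2<\infty$, with the supremum over admissible inputs. Then
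$$\mathbb E\,L(\widehat K;\mathcal D)-L^\star(\mathcal D)\le R:=2\epsilon L^\star(\mathcal D_1)+2\sqrt\delta\,M+2\eta.$$
For any $\delta'\in(0,1)$, with probability at least $1-\delta'$ over the sample and internal randomness, $L(\widehat K;\mathcal D)\le L^\star(\mathcal D)+R/\delta'$.

*Proof.* Write a draw from $\mathcal D_\epsilon$ as
$$\mu+(1+\epsilon)\xi=(1-\epsilon)(\mu+\xi)+\epsilon(\mu+2\xi).$$
For causal $K,K'$, the input $(1-\epsilon)K(\mu+\xi)+\epsilon K'(\mu+2\xi)$ is causal. Convexity gives
$$L^\star(\mathcal D_\epsilon)\le(1-\epsilon)L^\star(\mathcal D)+\epsilon L^\star(\mathcal D_1).$$
The input (7) is always admissible, so Cauchy–Schwarz bounds the expected loss on $\mathcal E^c$ by $\sqrt\delta M$. Add this to (8) and use $L^\star(\mathcal D)\le M$. The excess risk of $\widehat K$ is nonnegative, so Markov's inequality gives the last claim. ∎

Taking $\delta=n^{-4}$ gives an expected excess risk of at most
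$$C\,\frac{k+\log(dn)}n\,L^\star(\mathcal D_1)+\frac{2M}{n^2}+2\eta$$
once $n\ge C(k+\log(dn))$. This rate needs no curvature, so it also holds for piecewise linear losses.

## 5 Optimality in the low-data regime

### 5.1 A matching lower bound

Call $n\ge1$ *$(\epsilon,\delta)$-sufficient* for $\mathcal G_{d,k}$ if, for every loss and every $\eta>0$, some learning algorithm satisfies (8) for all $\mathcal D\in\mathcal G_{d,k}$. The algorithm may be randomized and tailored to the loss. The event in (8) may be any event of probability at least $1-\delta$, and may depend on $\mathcal D$.

**Theorem 8 (Minimax sample complexity).** There is a universal $\epsilon_0>0$ such that, for $1\le k\le d$, $0<\epsilon\le\epsilon_0$ and $0<\delta\le\epsilon^4$, the smallest $(\epsilon,\delta)$-sufficient sample size $n^\star$ satisfies
$$c\,\frac{k+\log(d/\delta)}\epsilon\le n^\star\le C\,\frac{k+\log(d/\delta)}\epsilon.$$

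The upper bound is Theorem 5. The lower bound is proved in Appendix A.1. A quadratic loss forces the term $k$, and an exponential penalty with unknown variances forces the logarithm.

### 5.2 Mean response versus certainty equivalence

One might hope to skip the ensemble by fitting one model, inflating its noise and solving it exactly. This can fail badly.

Let $d=k+p$ with $1\le k\le p$. The controller observes $v\in\mathbb R^k$, acts, and then faces $y\in\mathbb R^p$. Each coordinate of $v$ has the constant feature, and each coordinate of $y$ has feature vector $v$. Fix $H\ge1$. A *certainty-equivalent rule* regresses $y$ on $v$ by least squares, obtaining $\widehat\Theta$. It then minimizes the expected loss under $y\sim\mathcal N(\widehat\Theta v,\Xi)$. The covariance $0\preceq\Xi\preceq HI$ may be chosen from the data in any way.

**Theorem 9 (Certainty equivalence loses a dimension factor).** For each $H\ge1$ there is $c_H>0$ such that the following holds for all sufficiently large $p$ and all $k\le p$. For $\mathcal D=\mathcal N(0,I_d)$, there is a loss with $L^\star(\mathcal D_{1/2})\le3p$ for which every certainty-equivalent rule satisfies
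$$\mathbb P(\ell\ge p^2)\ge0.9\qquad\text{whenever }\ k\le n\le c_H\frac{kp}{\log p}.$$

The proof is in Appendix A.2. On the same problem, Theorem 5 with $\epsilon=1/2$ and $\delta=0.1$ gives $\mathbb E[\ell\mathbf 1_{\mathcal E}]\le4p$ from $O(k+\log p)$ trajectories. For $k=p$, the comparison is between order $p$ and order $p^2/\log p$. For $k=1$, it is between order $\log p$ and order $p/\log p$.

## 6 Conclusion

We determined the minimax sample complexity of convex closed-loop control under unknown Gaussian disturbances, measured against a slightly inflated benchmark. Constraints and nonlinear controllers cost only a constant factor and an additive logarithm beyond what one linear regression already requires. The rate is attained by averaging responses to virtual disturbances, while least-squares certainty equivalence can be slower by a factor of nearly the trajectory dimension.

The result assumes a known plant and Gaussian innovations. It bounds the number of planner calls by a large polynomial and does not address the cost of planning. Theorem 5 averages over the training sample, and its high-probability form in Corollary 7 pays a factor $1/\delta'$. Smaller ensembles, logarithmic dependence on $\delta'$ and non-Gaussian innovations remain open.

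## References

- B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.
- J. Backhoff, D. Bartl, M. Beiglböck and J. Wiesel (2022). Estimating processes in adapted Wasserstein distance. *Annals of Applied Probability* 32.
- D. Bertsekas and S. Shreve (1978). *Stochastic Optimal Control: The Discrete-Time Case.* Academic Press.
- L. Breiman (1996). Bagging predictors. *Machine Learning* 24.
- M. Brennan, G. Bresler and W. Huleihel (2018). Reducibility and computational lower bounds for problems with planted sparse structure. *COLT.*
- M. Campi and S. Garatti (2018). *Introduction to the Scenario Approach.* SIAM.
- L. Devroye, A. Mehrabian and T. Reddad (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electronic Journal of Statistics* 14.
- S. Ghurye and I. Olkin (1969). Unbiased estimation of some multivariate probability densities and related functions. *Annals of Mathematical Statistics* 40.
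- M. Gunasingam and T.-K. L. Wong (2025). Adapted optimal transport between Gaussian processes in discrete time. *Electronic Communications in Probability* 30.
- P.-O. Gutman and M. Cwikel (1986). Admissible sets and feedback control for discrete-time linear dynamical systems with bounded controls and states. *IEEE Transactions on Automatic Control* 31.
- D. Herceg (2026). PAC-Bayesian certificates for quadratic closed-loop control. arXiv:2606.28281.
- J. Leiner, B. Duan, L. Wasserman and A. Ramdas (2025). Data fission: splitting a single data point. *Journal of the American Statistical Association* 120.
- A. Majumdar, A. Farid and A. Sonar (2021). PAC-Bayes control: learning policies that provably generalize to novel environments. *International Journal of Robotics Research* 40.
- W.-K. Mak, D. Morton and R. K. Wood (1999). Monte Carlo bounding techniques for determining solution quality in stochastic programs. *Operations Research Letters* 24.
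- H. Park and G. Hanasusanto (2024). Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.
- A. Shapiro and A. Nemirovski (2005). On complexity of stochastic programming problems. In *Continuous Optimization.* Springer.
- R. Vershynin (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing.* Cambridge University Press.

## A Extended Proofs

### A.1 Proof of Theorem 8

Suppose $n$ is $(\epsilon,\delta)$-sufficient, and take $\eta=\delta$. We use two losses. In each case we eliminate the event from (8) and then average over a prior on $\mathcal D$.

**The term $k$.** Assume $k\ge2$. Let all coordinates other than $w_k$ be independent standard Gaussians. Put $v=(w_1,\dots,w_{k-1})$ and $w_k=\vartheta^\top v+z_k$. Use the loss $\ell=(u_{k-1}-w_k)^2$, for which $L^\star(\mathcal D_\epsilon)=(1+\epsilon)^2$.

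With $b=\delta^{-1/2}$, we have $\min\{\ell,b\}\le\ell\mathbf 1_{\mathcal E}+b\mathbf 1_{\mathcal E^c}$. Thus, for every $\vartheta$,
$$\mathbb E\min\{\ell,b\}\le(1+\delta)\big((1+\epsilon)^2+\delta\big)+\sqrt\delta\le1+C\epsilon.\tag{10}$$

Take the prior $\vartheta\sim\mathcal N(0,I/n)$, and let $X$ be the matrix of training values of $v$. Given $S$ and $v$, the variable $w_k$ is Gaussian with variance $1+\omega$, where Cauchy–Schwarz gives
$$\omega=v^\top(nI+X^\top X)^{-1}v\ge\frac{|v|^2}{n+|Xv|^2/|v|^2}.$$
The variables $|v|^2$ and $|Xv|^2/|v|^2$ are independent, with laws $\chi^2_{k-1}$ and $\chi^2_n$. We have $\mathbb P(\chi_r^2\ge r/3)\ge1/2$ for $r\ge1$, and $\mathbb P(\chi_n^2\le2n)\ge1/2$. Hence, with probability at least $1/4$,
$$\omega\ge\Delta:=\min\{1,(k-1)/(9n)\}.$$

The expected truncated squared error of a Gaussian is minimized at its mean. For an independent standard Gaussian $Z$, it follows that
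$$\mathbb E\min\{\ell,b\}\ge\mathbb E\min\{(1+\omega)Z^2,b\}\ge(1+\Delta/4)\,\mathbb E\big[Z^2\mathbf 1\{Z^2\le b/2\}\big]\ge(1+\Delta/4)(1-6\sqrt\delta).$$
Comparing with (10) gives $\Delta\le C\epsilon$. For small $\epsilon_0$, this implies $n\ge c(k-1)/\epsilon$.

**The logarithm.** Put $\Lambda=\frac18\log(d/\delta)$, which is at least one for small $\epsilon_0$. Let the $w_t\sim\mathcal N(0,s_t)$ be independent, and give the variances $s_t$ independent uniform priors on $[1,2]$. At time zero the controller chooses $a\in[0,\infty)^d$, with loss
$$\ell=\sum_{t=1}^d\big(a_t+e^{\sqrt\Lambda\,w_t-a_t}\big).$$
For $A\ge1$, we have $\min_{a\ge0}(a+Ae^{-a})=1+\log A$. Therefore $L^\star(\mathcal D_\epsilon)$ has prior mean $d\big(1+\frac34\Lambda(1+\epsilon)^2\big)$.

Under the joint law that includes the prior, condition on $S$ and $a$. The summands of $\ell$ are then independent. Each has variance at most $e^{4\Lambda}$ and mean at least
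$$b_t:=1+\log\mathbb E[e^{\Lambda s_t/2}\mid S]\in[1,1+\Lambda].$$
Let $\bar\ell$ be the conditional mean of $\ell$. Pointwise,
$$\ell\mathbf 1_{\mathcal E}\ge\sum_tb_t-d(1+\Lambda)\mathbf 1_{\mathcal E^c}+(\ell-\bar\ell)-|\ell-\bar\ell|\mathbf 1_{\mathcal E^c}.$$
For each fixed $\mathcal D$, take expectations, use (8) on the left, and apply Cauchy–Schwarz to the last term. Then average over the prior, using the concavity of the square root. This yields
$$\mathbb Eb_1\le(1+\delta)\Big(1+\tfrac34\Lambda(1+\epsilon)^2+\delta\Big)+\delta(1+\Lambda)+\sqrt{\delta/d}\;e^{2\Lambda}.$$
The last term equals $(\delta/d)^{1/4}\le\epsilon$. Hence
$$\mathbb Eb_1\le1+\tfrac34\Lambda+C\Lambda\epsilon.\tag{11}$$

For a lower bound on $\mathbb Eb_1$, take $0<\Delta\le1/2$ and set $s'=s_1+\Delta(s_1-1)(2-s_1)$. This map is an increasing bijection of $[1,2]$, and $\mathbb Es'=3/2+\Delta/6$. By the chain rule, the relative entropy of the law of $(s',S)$ with respect to that of $(s_1,S)$ is
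$$-\mathbb E\log\big(1+\Delta(3-2s_1)\big)+n\,\mathbb E\operatorname{KL}\big(\mathcal N(0,s_1)\,\|\,\mathcal N(0,s')\big)\le\frac{\Delta^2}3+\frac{n\Delta^2}{64}\le\frac{n\Delta^2}2.$$
Apply the Donsker–Varadhan inequality $\log\mathbb E_Pe^F\ge\mathbb E_QF-\operatorname{KL}(Q\|P)$ to the conditional laws of $s_1$ and $s'$ given $S$. Averaging over $S$ gives
$$\mathbb Eb_1\ge1+\tfrac34\Lambda+\frac{\Lambda\Delta}{12}-\frac{n\Delta^2}2.$$
Choose $\Delta=\min\{1/2,\Lambda/(12n)\}$. The last two terms then sum to at least $\Lambda\Delta/24$, so (11) gives $\Delta\le C\epsilon$. For small $\epsilon_0$, this implies $n\ge c\Lambda/\epsilon$.

Since $\Lambda\ge1$, the two lower bounds together prove the theorem. ∎

### A.2 Proof of Theorem 9

The input is a pair $(a,s)\in\mathbb R^p\times\mathbb R$, subject to the convex constraint $\Delta:=s-|a|^2\ge0$. Define the convex function
$$F(a,s,y)=p\,|a-y/p|^2-(p-2)s-4=2|a|^2-(p-2)\Delta-2a^\top y+\frac{|y|^2}p-4.$$
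On the constraint set, let
$$\ell=|a-y|^2+s+p^2F_+,\qquad F_+=\max\{F,0\}.$$
For large $p$, the zero input gives
$$L^\star(\mathcal D_{1/2})\le\tfrac94p+p^2\,\mathbb E\big(\tfrac9{4p}\chi_p^2-4\big)_+\le3p.$$

**The fitted mean is large.** Let $b=\widehat\Theta v$, and let $X$ be the training feature matrix. Given $X$ and $v$, we have $b\sim\mathcal N(0,\omega I_p)$, where
$$\omega=v^\top(X^\top X)^{-1}v\ge|v|^4/|Xv|^2.$$
The right side is a ratio of independent $\chi_k^2$ and $\chi_n^2$ variables. Thus, with probability at least $0.95$,
$$|b|^2\ge c\,\frac{kp}n\ge\frac c{c_H}\log p.\tag{12}$$

**The fitted optimum has almost no slack.** Under the fitted law, $y=b+\zeta$ with $\zeta\sim\mathcal N(0,\Xi)$. Up to an additive constant, the fitted risk is
$$2|a-b/2|^2+\Delta+p^2\,\mathbb EF_+.\tag{13}$$
At $a=b/2$ and $\Delta=0$, and for $p\ge8$, we have $F\le-|b|^2/4-b^\top\zeta+2|\zeta|^2/p$. Use $F_+\le e^{rF}/r$ with $r=1/(8H)$, followed by Cauchy–Schwarz:
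$$\mathbb EF_+\le\frac1r\,e^{-r|b|^2/4}\,e^{r^2H|b|^2}\,(1-1/p)^{-p/4}\le16H\,e^{-|b|^2/(64H)}.$$
On the event (12), this is at most $p^{-3}$ if $c_H$ is small enough. Every minimizer of (13) then satisfies $2|a-b/2|^2+\Delta\le1/p$. In particular, $\Delta\le1/p$, and $|a|\ge5$ for large $p$.

**The true disturbance triggers the penalty.** At such a minimizer, $F\ge2|a|^2-5-2a^\top y$. The true $y\sim\mathcal N(0,I_p)$ is independent of the input. Since $|a|\ge5$, we have $F\ge1$ with conditional probability at least $0.99$. Therefore $\mathbb P(\ell\ge p^2)\ge0.95\cdot0.99>0.9$. ∎
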